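# How Many Pricing Algorithms Does It Take to Erase Home Prices? — A Threshold at Four Platforms in a Model of Machine Learning Feedback Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Malik and Manzoor (2023) study a home-pricing algorithm that is trained and scored on the sale prices it anchors. In their single-platform model, the effect of this feedback on the algorithm's error vanishes with abundant data. We ask how large the effect can be with several platforms. Values are fixed, data are unlimited, platforms refit by least squares, and consumers weight each price by its inverse reported error. With four platforms, we construct markets in which every algorithm is arbitrarily accurate at launch, yet all homes end up selling at the same price while every reported error tends to zero. The true error can be arbitrarily large, and the outcome survives arbitrary perturbations of up to 4% in the reported precisions. Four is the smallest number for which this happens robustly. With two or three platforms and small independent symmetric noise of fixed size in the reports, a launch error of $\varepsilon$ stays $O(\varepsilon\log^2(1/\varepsilon))$ forever, in probability, for arbitrary model classes. With $n\ge4$ accurate platforms, favoring some of them by a factor of order $n$ is sufficient to stop the loss, and in the worst case no smaller order is.

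## 1. Introduction

Buyers and sellers of homes can consult machine learning prices ("ML prices") from Zillow, Redfin and other providers. These prices influence sale prices, and every provider uses the same sale prices to retrain its model and advertise its accuracy. Each algorithm therefore learns in part from its competitors' output.

Malik and Manzoor (2023), henceforth MM, model this loop for one platform. Reliance on the ML price pulls sale prices toward it, which lowers the reported error, which raises reliance. Their Proposition 5 shows that full reliance is the only equilibrium when the algorithm is accurate enough. They also argue that prices can lose their connection to home values. However, the amplification of ML error behind their Proposition 1 is inversely proportional to the number of sales per cluster of similar homes. With abundant data, consumers rely fully on a price that is as good as it was at launch.

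We determine when this amplification result can be strengthened. We keep MM's rules for training, reporting and reliance, and let $n$ platforms follow them at once. There are three findings.

First, four platforms can erase all information from prices. Each uses MM's algorithm, which posts the mean sale price of homes with matching features, on its own slightly inaccurate records of those features. Any one of them, operating alone, would stay almost perfect forever. Together they can drive every price to the market average. For nearly accurate records and nearly exact reports we identify the threshold for erasure. In particular, four platforms erase prices whenever the standard deviation of home values is less than four times that of a consumer's valuation error. Erasure also occurs in some markets with arbitrarily dispersed values.

Second, two or three accurate platforms cannot do this once their reports carry a little independent noise. The bound holds with high probability as the launch error tends to zero. It covers all model classes in which least-squares fits exist, including non-convex ones, and any correlation between the platforms' errors.

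Third, mild favoritism does not repair a crowded market. Erasure can withstand every policy that tilts reliance between platforms by a factor below an explicit $K_n\ge n/4.83$. A tilt of $8n$ toward the current leader always keeps accurate platforms accurate.

These are results about a stylized model. They assume full adoption, fixed values and inverse-variance reliance. Sections 5 and 6 discuss these assumptions.

## 2. Related Literature

One stream of work studies predictions that change their own targets (Perdomo et al. 2020). Perdomo (2025) shows that such predictions can be calibrated and still useless. Hardt (2026) shows that repeated least squares can recover a stable signal that remains in the labels. For housing, Fu, Jin and Liu (2022) document the feedback loop and find that disturbances fade. Haidar-Wehbe et al. (2022) analyze withholding predictions as a remedy. In our model the share of human signal in the labels is endogenous, and it can vanish.

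A second stream considers several learners. Narang et al. (2023) and Mahrous and Di Pietro (2026) give conditions under which joint retraining converges. Piliouras and Yu (2022) obtain chaos when the learners' total influence is large relative to their learning rate. Vu, Reeves and Wenger (2025) and Wu, Zhou and Su (2026) study models trained on each other's outputs under a given pattern of interaction. Here each learner's influence is set by its self-reported accuracy, and this produces the threshold at four.

It is known that repeated smoothing destroys information. Examples include iterated conditional expectations (Samet 1998) and self-distillation (Mobahi, Farajtabar and Bartlett 2020). With fixed weights and no human signal, two platforms would suffice for that mechanism. Our question is whether endogenous reliance keeps several platforms active, and the human signal weak, for long enough.

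The closest mathematical work concerns iterative filtering in reputation systems (Laureti et al. 2006; de Kerchove and Van Dooren 2010). There, raters are weighted by their inverse squared distance from the consensus. The quantity $J_i$ in our proof of Lemma 2 appears in Laureti et al., and the sum of logarithmic errors is a known objective for that iteration. The ratings in those models are not refitted to the consensus, so the consensus stays in their convex hull. Our bound for three platforms borrows the idea behind Earnshaw's (1842) theorem that a harmonic potential has no stable minimum. We need a quantitative version that tolerates noise and arbitrary retraining.

## 3. Model

We use MM's model with unlimited training data and no drift in values. Homes form a probability space, and $\|f\|^2$ denotes the average of $f^2$ over homes. Money is measured in units of $\sigma_e$, the standard deviation of a consumer's private valuation error.

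### 3.1 First Component: Market Participants

**Values and prices.** The true value is $v$, with variance $\sigma_v^2<\infty$. Without ML, a home sells for $y=v+\zeta$. The noise $\zeta$ has mean zero and variance $\delta\in[0,1]$, and it is independent of values and of the platforms' records. MM use $\delta=1/6$. Redrawing $\zeta$ at every sale would give the same fits and reports, so we keep one copy. Initially $p_0=y$.

**Reliance.** After observing sale prices $p_t$, platform $i\in\{1,\dots,n\}$ posts prices $z_{i,t}$ and displays a mean squared error $s_{i,t}/\omega_{i,t}$. Consumers weight each source by its precision:

$$
p_{t+1}=w_{t+1}y+\sum_i\alpha_{i,t+1}z_{i,t},\qquad
w_{t+1}=\frac{1}{1+\sum_j\omega_{j,t}/s_{j,t}},\qquad
\alpha_{i,t+1}=w_{t+1}\frac{\omega_{i,t}}{s_{i,t}}. \tag{1}
$$

For $n=1$ and $\omega\equiv1$, this is MM's rule. If some reports are zero, those platforms share all the reliance, and prices never move again.

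**Multipliers.** The numbers $\omega_{i,t}$ represent noise in the reports or deliberate intervention. They may depend on the history, and we always assume $\omega_{i,t}\ge3/4$. They have *spread at most $K$* if $\omega_{i,t}\le K\omega_{j,t}$ for all $i,j,t$.

### 3.2 Second Component: Pricing Algorithms

**Training and reporting.** Platform $i$ has a fixed class $\mathcal F_i$ of square-integrable functions of its records. It fits the latest sales and scores its previous prices against them:

$$
z_{i,t}\in\arg\min_{f\in\mathcal F_i}\|f-p_t\|,\qquad s_{i,t}=\|z_{i,t-1}-p_t\|^2. \tag{2}
$$

At launch, $s_{i,0}=\|z_{i,0}-y\|^2$. We assume that minimizers exist and are selected measurably.

**Errors.** The largest true ML error is $\mathcal E_t=\max_i\|z_{i,t}-v\|^2$. We call $\mathcal E_0$ the *launch error*; MM call it the un-confounded error. Write $p_t=m_t+w_t\zeta$, with $m_0=v$ and $w_0=1$. Then $z_{i,t}$ is also a closest point of $\mathcal F_i$ to $m_t$. Comparing it with $z_{i,t-1}$ and $z_{i,0}$ gives

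$$
\|z_{i,t}-p_t\|^2\le s_{i,t},\qquad
\sqrt{\mathcal E_t}\le\sqrt{\mathcal E_0}+2\|m_t-v\|\le\sqrt{\mathcal E_0}+2\|p_t-v\|. \tag{3}
$$

A monopolist with a linear class, such as a fixed clustering, has $z_t=z_0$ for all $t$. The reason is that $y$ and $z_0$ have the same projection on its class.

**Erasure.** Prices are *erased* if $p_t$ and all $z_{i,t}$ converge in mean square to the constant $\mathbb E[v]$, while $w_t$ and all $s_{i,t}$ tend to zero. The true errors of ML prices and sale prices then tend to $\sigma_v^2$.

## 4. Results

The table summarizes the results. All proofs are in the Appendix.

| Result | Content |
|---|---|
| Lemma 1 | Accurate platforms quickly displace private valuations |
| Lemma 2, Proposition 1 | Four or more can share reliance forever and erase prices |
| Lemma 3, Proposition 2 | Two or three accurate platforms with noisy reports stay accurate |
| Propositions 3 and 4 | Two corrections |

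### 4.1 The Launch

For small $\varepsilon>0$, put

$$
T=\lceil\log_2\log_{4/3}(1/\varepsilon)\rceil,\qquad \eta=4^{T+1}\varepsilon\le200\,\varepsilon\log^2(1/\varepsilon).
$$

Fix an absolute constant $\varepsilon_0>0$ such that $T\ge1$ and $\eta\le1/36$ whenever $\varepsilon\le\varepsilon_0$.

**Lemma 1.** *Let $n\ge2$ and $\mathcal E_0\le\varepsilon\le\varepsilon_0$. For any multipliers, $\mathcal E_t\le\eta$ for $t\le T$, and*

$$
w_T\le6\eta,\qquad \max_i s_{i,T}\le2\eta,\qquad \|p_T-v\|^2\le2\eta.
$$

Every such market thus begins well, whatever the number of platforms. The differences appear later.

### 4.2 Four or More Platforms

A *noisy-records market* is defined as follows. A home has features $X$, uniform on $\{-1,1\}^Q$, and $v$ is any non-constant function of $X$. Platform $i$ holds a copy $X^i$ in which feature $k$ is wrong with probability $\tau e_k$. Mistakes are independent of each other and of $X$. The numbers $e_k>0$ are fixed, and $\tau>0$ is small. The class $\mathcal F_i$ contains all functions of $X^i$, so the platform posts the mean sale price of homes with the same record. The launch error is of order $\tau$.

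Expand $v=\mathbb E[v]+\sum_{A\ne\emptyset}b_A\prod_{k\in A}X_k$, let $e_A=\sum_{k\in A}e_k$, and define

$$
V=\max_{x>0}\ \sum_{A\neq\emptyset} b_A^2\,\frac{4xe_A}{(x+e_A)^2}\ \le\ \sigma_v^2. \tag{4}
$$

Roughly, $V$ is the most variance carried by components of value that are recorded with similar reliability. Also define

$$
\phi_n(R)=1+\frac{2(R-1)(R+n-1)}{n(n-1)},\qquad
K_n=\frac{n(n-1)}{2(n-2)+2\sqrt{2(n-1)(n-2)}}.
$$

Then $K_3=1$, $K_4\approx1.098$, $K_5\approx1.266$, and $K_n\ge n/(2+2\sqrt2)$.

**Lemma 2.** *Let $K\ge1$ and $1<R\le n-1$ satisfy $K\phi_n(R)<R$. In a noisy-records market with $\tau$ small enough, all multipliers of spread at most $K$ give $\alpha_{i,t}\le R\,\alpha_{j,t}$ for all $i,j$ and $t\ge1$.*

**Proposition 1.** *Fix $n\ge4$, a number $1\le K<K_n$, and the data $v,e_1,\dots,e_Q$ of a noisy-records market.*

*(a) There is $c>0$ such that, for all small enough $\tau$ and all multipliers of spread at most $K$, every platform has $\liminf_t\|z_{i,t}-v\|^2\ge c$.*

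*(b) If $V<n$, then for all small enough $\tau$ prices are erased under all multipliers of spread at most $K$.*

*(c) Suppose $V\ne4n$. There is $\kappa_1>0$ such that the following holds for all small enough $\tau$ and all multipliers with $|\omega_{i,t}-1|\le\kappa_1$. If $V<4n$, prices are erased. If $V>4n$, then $\inf_t\operatorname{Cov}(p_t,v)>0$.*

*(d) For every prescribed $\sigma_v^2>0$, there is a noisy-records market with that variance and $V<4$.*

Parts (b) and (d) give markets with four platforms, arbitrarily small launch error and arbitrarily large final error. Since $1.04/0.96<K_4$, the conclusion holds for every sequence of multipliers in $[0.96,1.04]$.

**Hypothetical example.** Suppose private valuations have standard error \$50,000 and home values have standard deviation \$150,000, so that $V\le9<16$. With $\delta=1/6$ and no ML, sale prices miss values by about \$20,000 in root mean square. One platform with nearly perfect records keeps a nearly perfect ML price forever. With four such platforms and nearly exact reports, the error of sale prices tends to \$150,000, and all four reported errors tend to zero.

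**Intuition.** A platform's records explain its competitors' prices slightly less than perfectly. Each refit therefore shrinks its price differences a little. The shrinkage stops if one platform wins all the reliance, because it then reproduces its own prices. Near equal shares, a lead in reliance is multiplied each period by about $\phi_n'(1)=2/(n-1)$. This factor is $2$ for two platforms, $1$ for three and $2/3$ for four. With four platforms, leads fade and the shrinkage continues. Private valuations resist it, but their weight falls along with the reported errors. Part (c) determines which force prevails.

### 4.3 Two or Three Platforms

The calculation above concerns one family of markets, and it is inconclusive at $n=3$. We now treat all markets.

The reports have *noise of size $\kappa$* if $\omega_{i,t}=1+\kappa\xi_{i,t}$. Here the $\xi_{i,t}\in[-1,1]$ are symmetric, have variance $\nu>0$, and are drawn from one law independently of each other and of the past. Probabilities in this subsection refer to this noise. Constants may depend on $\nu$ and on nothing else.

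Let $a_{i,t}=s_{i,t}^{-1}/\sum_js_{j,t}^{-1}$, with $a_{3,t}=0$ if $n=2$. Let $q(a)=\sum_{i=1}^3(a_i-1/3)^2$, which is the Herfindahl index of these shares minus $1/3$. For $\lambda>0$, define

$$
M_t=\Big(e^{-\lambda q(a_t)}\prod_{i=1}^n s_{i,t}\Big)^{1/n},
$$

with $M_t=0$ if a report vanishes.

**Lemma 3.** *There are $\kappa_0,c_0,c,C>0$ with the following property. Let $n\in\{2,3\}$, let the noise have size $0<\kappa\le\kappa_0$, and set $\lambda=c_0\kappa$. Whenever $M_t\le\kappa^8$ and $\|p_t-v\|\le1$,*

$$
\|p_{t+1}-p_t\|\le C\sqrt{M_t},\qquad \mathbb E_t[M_{t+1}]\le(1-c\kappa^3)M_t,
$$

*where $\mathbb E_t$ averages over the period-$t$ noise given the past.*

**Proposition 2.** *There are $\kappa_0,C>0$ with the following property. Let $n\in\{2,3\}$, let $v$ and the classes $\mathcal F_i$ be arbitrary, and let $\mathcal E_0\le\varepsilon$ for some $\varepsilon\in(0,1/2]$. Let the noise have size $0<\kappa\le\kappa_0$. For each $x\in(0,1]$, with probability at least*

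$$
1-C\kappa^{-8}\,\frac{\varepsilon\log^2(1/\varepsilon)}{x},
$$

*we have $\sup_t\mathcal E_t\le x$, and sale prices converge to a limit satisfying $\|p_\infty-v\|^2\le x$.*

Propositions 1 and 2 apply to the same noisy model. Fix a small $\kappa$ and let the launch error tend to zero. With two or three platforms, the largest ML error ever reached tends to zero in probability, uniformly over markets. With four, the worst-case final error is unbounded at every positive bound on the launch error.

**Intuition.** Three price functions span at most a plane, and in a plane $\sum_i\log\|p-z_i\|^2$ is harmonic away from the points $z_i$. It has no well that could hold reliance in balance. Noise pushes reliance toward concentration, and the Herfindahl term in $M_t$ records this even when the shares start out equal. Prices then freeze before the small losses from retraining can add up. Four price functions can span three dimensions, where a well exists.

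### 4.4 Corrections

Proposition 1 shows that favoring some platforms by a factor below $K_n$ can fail, however the favor is allocated over time. A factor of the same order always works.

**Proposition 3.** *Let $n\ge2$, let the classes be arbitrary, and let $\mathcal E_0\le\varepsilon\le\varepsilon_0$. In each period, give multiplier $8n$ to one platform with the smallest $s_{i,t}$ and multiplier $1$ to the others. Then $\sup_t\mathcal E_t\le169\,\eta=O(\varepsilon\log^2(1/\varepsilon))$.*

Erasure also requires the overconfidence that MM identified.

**Proposition 4.** *Let the classes be closed linear subspaces, as in a noisy-records market, and let $\omega\equiv1$. Replace the reports in (2) by the true errors $s_{i,t}=\|z_{i,t}-v\|^2$. Then $\sup_t\mathcal E_t\le\mathcal E_0+\sqrt{n\mathcal E_0}$.*

## 5. Exogenous Factors

**Quality of records ($\tau$).** Better records slow erasure without preventing it. By recursion (5) in the Appendix, erasure takes at least order $1/\tau$ periods. The markets in Proposition 1(d) use error rates spread over many scales, so they are erased very slowly.

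**Noise in reports ($\kappa$).** Proposition 2 needs some noise. With $\omega\equiv1$, symmetry keeps all shares exactly equal in a noisy-records market. This replaces Lemma 2 in the proof of Proposition 1(c), so two or three exactly tied platforms also erase prices when $V<4n$ and $\tau$ is small. Four is the smallest number for which erasure withstands noise of fixed size as the launch error tends to zero. We do not claim that the power of $\kappa$ or the logarithmic factor is optimal.

**Adoption.** Suppose that limited adoption keeps the weight on private valuations above some $\underline w>0$. For linear classes, $\mathcal E_{t+1}\le\mathcal E_0+(1-\underline w)^2\mathcal E_t$, and hence $\mathcal E_t\le\mathcal E_0/\underline w$. Erasure by accurate linear models therefore requires that reliance can approach one.

## 6. Discussion

**Consumer rationality.** Rule (1) treats the platforms' errors as independent. In a noisy-records market this is nearly right at launch, when their correlation is $O(\tau)$. The loop then creates a common error that the reports do not reveal. The number four is tied to inverse-variance weights, and other reliance rules may have other thresholds.

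**Feedback correction.** Proposition 4 requires errors relative to true values, which platforms do not observe. Proposition 3 uses only the published reports and hides no ML price. It works by ending the sharing of reliance, so it leaves consumers fully dependent on ML prices. The best constant between $K_n$ and $8n$ remains open.

**Scope.** We do not model finite training samples, drifting values, strategic platforms or sellers' payoffs. In particular, Proposition 2 does not say that prices would track a changing market.

## 7. Conclusion

With unlimited data and fixed values, MM's feedback loop leaves the accuracy of a single clustering algorithm unchanged. Under slightly noisy reports, two or three sufficiently accurate algorithms of any least-squares type also stay accurate with high probability. Four can lose all their information while reporting ever smaller errors. In this model, auditing each algorithm separately cannot establish that the market's prices will remain accurate.

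## Appendix: Proofs

### A.1 Proofs for Lemmas

#### Lemma 1

The function $m_{t+1}$ is a convex combination of $v$ and the $z_{i,t}$, so $\|m_{t+1}-v\|\le\sqrt{\mathcal E_t}$. By (3) and induction, $\sqrt{\mathcal E_t}\le(2^{t+1}-1)\sqrt\varepsilon$. Hence $\mathcal E_t\le\eta$ for $t\le T$.

For $1\le t\le T$,

$$
s_{i,t}=\|z_{i,t-1}-m_t\|^2+\delta w_t^2\le4\mathcal E_{t-1}+w_t^2\le\eta+w_t^2.
$$

The final bound also holds at $t=0$. Since $n\ge2$ and $\omega_{i,t}\ge3/4$,

$$
w_{t+1}\le\tfrac23\max_is_{i,t}\le\tfrac23(\eta+w_t^2)\le\max\{\tfrac34w_t^2,\,6\eta\}.
$$

The last step follows by separating the cases $w_t^2\ge8\eta$ and $w_t^2<8\eta$. Induction gives $w_t\le\max\{(3/4)^{2^t-1},6\eta\}$ for $t\le T$. As $(3/4)^{2^T}\le\varepsilon$, we get $w_T\le6\eta$. Both $s_{i,T}$ and $\|p_T-v\|^2$ are therefore at most $\eta+36\eta^2\le2\eta$. ∎

#### Lemma 2

Here and in the proof of Proposition 1, $o(1)$ refers to $\tau\to0$, uniformly in $t$ and in the multipliers. Subtracting a constant from all prices, we assume $\mathbb E[v]=0$.

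*Step 1: the fitted coefficients.* For nonempty $A$, put

$$
\chi_A=\prod_{k\in A}X_k,\qquad \chi_A^i=\prod_{k\in A}X^i_k,\qquad c_A=\prod_{k\in A}(1-2\tau e_k),\qquad \gamma_A=1-c_A^2.
$$

Then $\gamma_A=4\tau e_A(1+o(1))$. Independence of the mistakes gives

$$
\mathbb E[\chi_A\mid X^i]=c_A\chi_A^i,\qquad \mathbb E[\chi^j_A\mid X^i]=c_A^2\chi_A^i\quad(j\ne i).
$$

It also shows that the functions $\chi_A$ and $(\chi^i_A-c_A\chi_A)/\sqrt{\gamma_A}$, over all $A$ and $i$, are orthonormal.

Since $z_{i,t}=\mathbb E[p_t\mid X^i]$, we have $z_{i,t}=\sum_A\beta_{A,i,t}\,c_Ab_A\chi_A^i$, where $\beta_{A,i,0}=1$ and

$$
\beta_{A,i,t}=w_t+\alpha_{i,t}\beta_{A,i,t-1}+(1-\gamma_A)\sum_{j\ne i}\alpha_{j,t}\beta_{A,j,t-1}. \tag{5}
$$

The launch error is $\varepsilon:=\sum_A\gamma_Ab_A^2$, and

$$
\|z_{i,t}-v\|^2=\varepsilon+\sum_Ac_A^2b_A^2(1-\beta_{A,i,t})^2. \tag{6}
$$

All coefficients $\beta$ lie in $(0,1]$. The right side of (5) lies between $1-\gamma_A$ and $1$ times the quantity $w_t+\sum_j\alpha_{j,t}\beta_{A,j,t-1}$, which does not depend on $i$. Writing $B_{A,t}=\max_i\beta_{A,i,t}$, we obtain $\beta_{A,i,t}\ge(1-\gamma_A)B_{A,t}$. Define

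$$
S_t=\sum_A\gamma_Ac_A^2b_A^2B_{A,t}^2\in(0,\varepsilon].
$$

*Step 2: the reports.* Fix $t\ge1$ and let $\bar z_i=\sum_AB_{A,t-1}c_Ab_A\chi_A^i$. With $\gamma=\max_A\gamma_A$, we have $\|z_{i,t-1}-\bar z_i\|^2\le\gamma S_{t-1}$.

Write $\bar z_i=\bar m+r_i$, where $\bar m=\sum_AB_{A,t-1}c_A^2b_A\chi_A$. The $r_i$ have squared norm $S_{t-1}$. They are orthogonal to each other and to $y-\bar m$. Consequently,

$$
\Big\|w_ty+\sum_j\alpha_{j,t}\bar z_j-\bar z_i\Big\|^2=\Lambda_tw_t^2+J_{i,t}S_{t-1},
$$

where

$$
\Lambda_t=\|y-\bar m\|^2\le1+\sigma_v^2,\qquad J_{i,t}=(1-\alpha_{i,t})^2+\sum_{j\ne i}\alpha_{j,t}^2.
$$

Replacing each $\bar z_j$ by $z_{j,t-1}$ changes the norm by at most $2\sqrt{\gamma S_{t-1}}$. If all $\alpha_{j,t}\le1/2$, then $1/4\le J_{i,t}\le3/2$, and therefore

$$
s_{i,t}=(1+o(1))\big(\Lambda_tw_t^2+J_{i,t}S_{t-1}\big)>0. \tag{7}
$$

*Step 3: balance.* The launch reports are equal, so the shares at $t=1$ have ratios at most $K<R$.

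Suppose the ratios are at most $R$ at time $t$. Every share is then at most $R/(R+n-1)\le1/2$, so (7) applies. Note that $J_{i,t}-J_{j,t}=2(\alpha_{j,t}-\alpha_{i,t})$. With $x=\alpha_{j,t}$, this gives

$$
\frac{J_{i,t}}{J_{j,t}}-1\le\frac{2x(1-1/R)}{(1-x)^2+(n-1)x^2/R^2}.
$$

The right side increases for $0<x\le R/\sqrt{R^2+n-1}$. This range contains $R/(R+n-1)$, where its value is $\phi_n(R)-1$.

Thus $s_{i,t}/s_{j,t}\le(1+o(1))\phi_n(R)$. By (1), the ratios of shares at time $t+1$ are at most $(1+o(1))K\phi_n(R)$, which is at most $R$ for small $\tau$. ∎

#### Lemma 3

If a report vanishes, then $p_{t+1}=p_t$ and $M_{t+1}=0$. Assume that none does. We drop the index $t$ and use primes for time $t+1$. We will choose $\lambda\le\kappa/2$. All $O(\cdot)$ constants below are absolute, and $\kappa$ is small.

*Step 1: normalization.* Put

$$
W=\sum_i\frac1{s_i},\qquad u_i=\frac{z_i-p}{s_i\sqrt W},\qquad \ell_i=1-\frac{\|z_i-p\|^2}{s_i},\qquad d=\sqrt W\,(p'-p).
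$$

By (3), $\ell_i\in[0,1]$. Also $\|u_i\|^2=a_i(1-\ell_i)$. If $n=2$, set $a_3=\ell_3=0$ and $u_3=0$. Let

$$
g=\sum_iu_i,\qquad \rho^2=\|g\|^2+\sum_i\ell_i,\qquad \theta=\kappa\xi\in\mathbb R^3,
$$

using a dummy $\xi_3$ if $n=2$.

The harmonic–geometric mean inequality gives $1/W\le\frac1n(\prod_i s_i)^{1/n}\le M\le\kappa^8$. Moreover $\|y-p\|\le2$. Equation (1) now yields

$$
d=\frac{(y-p)/\sqrt W+\sum_i(1+\theta_i)u_i}{1/W+1+a\cdot\theta}=\sum_ik_i(\theta)u_i+O(\kappa^4),\qquad k_i(\theta)=\frac{1+\theta_i}{1+a\cdot\theta}. \tag{8}
$$

In particular $\|d-g\|=O(\kappa)$ and $\|d\|=O(1)$. This proves the bound on $\|p'-p\|$.

The ratios $x_i=s_i'/s_i$ satisfy

$$
x_i=1-\ell_i-2\langle u_i,d\rangle+a_i\|d\|^2,\qquad \sum_i(x_i-1)=-\rho^2+\|d-g\|^2, \tag{9}
$$

where $x_3=1$ if $n=2$. We will show that $\mathbb E[(M'/M)^n]\le1-c\kappa^3$. Jensen's inequality then gives the lemma with $c/3$ in place of $c$.

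*Step 2: the case $\rho^2\ge\kappa$.* Using $x\le e^{x-1}$, equation (9) and $0\le q\le1$,

$$
(M'/M)^n\le\exp\big(-\kappa+O(\kappa^2)+\lambda\big)\le e^{-\kappa/4}.
$$

This suffices. From now on, assume $\rho^2<\kappa$.

*Step 3: the shares nearly determine the geometry.* Let $\Gamma_{ij}=\langle u_i,u_j\rangle$. Define $\Gamma^a$ by

$$
\Gamma^a_{ii}=a_i,\qquad \Gamma^a_{ij}=a_l-\tfrac12\quad\text{for }\{i,j,l\}=\{1,2,3\}.
$$

Then $\Gamma^a\mathbf 1=0$. Because there are only three vectors,

$$
2\Gamma_{ij}=\|g-u_l\|^2-\|u_i\|^2-\|u_j\|^2=2a_l-1+O(\rho).
$$

Together with $\Gamma_{ii}=a_i(1-\ell_i)$, this gives $\Gamma=\Gamma^a+O(\rho)$.

Regard $(a,\ell,\Gamma)$ as free parameters and define

$$
x_i(\theta)=1-\ell_i-2(\Gamma k)_i+a_i\,k^\top\Gamma k,\qquad a_i'(\theta)=\frac{a_i/x_i(\theta)}{\sum_ja_j/x_j(\theta)},
$$

$$
f(\theta)=\sum_i\log x_i(\theta),\qquad h(\theta)=q(a'(\theta))-q(a).
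$$

Consider the convex region where $a$ is in the simplex, $|\theta_i|\le\kappa$, $0\le\ell_i\le\kappa$, and $\Gamma-\Gamma^a=O(\sqrt\kappa)$. There $x_i(\theta)=1+O(\sqrt\kappa)$. Hence all derivatives of $f$ and $h$ of order at most four, in $\theta$ and in the parameters, are bounded by an absolute constant. By (8) and (9),

$$
L:=n\log(M'/M)=f(\theta)-\lambda h(\theta)+O(\kappa^4). \tag{10}
$$

*Step 4: values and Laplacians at $\theta=0$.* Write $q=q(a)$. At the actual parameters,

$$
f(0)\le\sum_i(x_i(0)-1)=-\rho^2.
$$

Also $x_i(0)=1+O(\rho)$, so $a'(0)-a=O(\rho)$. Convexity of $q$ then gives $h(0)\ge-C_1\rho\sqrt q$ for an absolute constant $C_1\ge2$.

At the parameters $(a,0,\Gamma^a)$, the identity $\Gamma^a\mathbf 1=0$ gives

$$
x_i(\theta)-1=-2(\Gamma^a\theta)_i+O(|\theta|^2),\qquad \sum_i(x_i(\theta)-1)=\theta^\top\Gamma^a\theta+O(|\theta|^3).
$$

Hence $f(\theta)=\theta^\top\Gamma^a\theta-2|\Gamma^a\theta|^2+O(|\theta|^3)$. We have $\operatorname{tr}\Gamma^a=1$ and

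$$
\operatorname{tr}\big[(\Gamma^a)^2\big]=\sum_ia_i^2+2\sum_i(a_i-\tfrac12)^2=3q+\tfrac12.
$$

So the Laplacian of $f$ at zero is $2(1-6q-1)=-12q$.

If in addition $a=(\frac13,\frac13,\frac13)$, then $2(\Gamma^a\theta)_i=\theta_i-\bar\theta$, where $\bar\theta$ is the mean of the $\theta_i$. This gives $h(\theta)=\frac19\sum_i(\theta_i-\bar\theta)^2+O(|\theta|^3)$, whose Laplacian at zero is $4/9$.

By the derivative bounds in Step 3, the Laplacians at the actual parameters are

$$
\Delta f(0)=-12q+O(\rho),\qquad \Delta h(0)=\tfrac49+O(\rho+\sqrt q).
$$

*Step 5: averaging.* Expand (10) to third order in $\theta$. By independence and symmetry, all monomials of degree one or three and all mixed quadratic monomials have mean zero. For an absolute constant $C_2$,

$$
\mathbb E L\le-\rho^2+C_1\lambda\rho\sqrt q-6\nu\kappa^2q-\tfrac29\nu\lambda\kappa^2+C_2\big(\kappa^2\rho+\kappa^3\sqrt q+\kappa^4\big).
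$$

Choose $\lambda=\sqrt\nu\,\kappa/C_1$. The cross terms satisfy

$$
C_1\lambda\rho\sqrt q\le\frac{\rho^2}4+\nu\kappa^2q,\qquad
C_2\kappa^2\rho\le\frac{\rho^2}4+C_2^2\kappa^4,\qquad
C_2\kappa^3\sqrt q\le\nu\kappa^2q+\frac{C_2^2\kappa^4}{4\nu}.
$$

Thus $\mathbb EL\le-\rho^2/2-\frac29\nu\lambda\kappa^2+O(\kappa^4/\nu)$.

Finally, (9) gives $x_i-1=O(\rho+\kappa)$ and $\sum_i(x_i-1)=O(\rho^2+\kappa^2)$. So $\sum_i\log x_i=O(\rho^2+\kappa^2)$ and $\lambda h=O(\kappa\rho+\kappa^2)$, whence $|L|=O(\rho^2+\kappa^2)$. Using $e^L\le1+L+L^2$,

$$
\mathbb Ee^L\le1-\tfrac12\rho^2+O(\rho^4)-\tfrac29\nu\lambda\kappa^2+O(\kappa^4/\nu).
$$

Since $\rho^2<\kappa$, this is at most $1-c\kappa^3$ once $\kappa\le\kappa_0(\nu)$. ∎

### A.2 Proofs for Propositions

#### Proposition 1

We use the notation from the proof of Lemma 2. Steps 1 and 2 apply whenever all shares stay at most $1/2$, so that (7) holds at every date. Lemma 2 will supply this in each case.

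*Step 1: the private weight stays small.* By (1) and (7), for small $\tau$,

$$
w_{t+1}\le(1+\sigma_v^2)w_t^2+2\varepsilon.
$$

Lemma 1 gives $w_T\le6\eta$. Since $\varepsilon\le\eta=o(1)$, induction gives $w_t\le6\eta$ for all $t\ge T$.

*Step 2: the long run.* Let $\mu_{i,t}=\sum_{j\ne i}\alpha_{j,t}$. Suppose that, for $t\ge T$,

$$
\mu_{i,t}\ge\mu_-,\qquad J_{i,t}\le J_+,\qquad \omega_{i,t}\ge\omega_-,
$$

with positive constants independent of $\tau$. Use bars for upper limits as $t\to\infty$.

By (5), $B_{A,t}\le w_t+(1-w_t-\mu_-\gamma_A)B_{A,t-1}$. The right side is nondecreasing in both $w_t$ and $B_{A,t-1}$, so

$$
\bar B_A\le\frac{\bar w}{\bar w+\mu_-\gamma_A}. \tag{11}
$$

Next, $w_{t+1}\le\max_is_{i,t}/(n\omega_-)$. Applying (7) and $\Lambda_tw_t=o(1)$ gives

$$
\bar w\le(1+o(1))\frac{J_+}{n\omega_-}\,\bar S. \tag{12}
$$

If $\bar w>0$, use (11) and take $x=\bar w/(4\tau\mu_-)$ in (4):

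$$
\bar S\le\sum_A\frac{\gamma_Ab_A^2\bar w^2}{(\bar w+\mu_-\gamma_A)^2}\le(1+o(1))\frac{\bar w\,V}{4\mu_-}.
$$

Together with (12), this forces $\bar w=0$ for small $\tau$ whenever

$$
J_+V<4n\,\omega_-\mu_-. \tag{13}
$$

In that case (11) gives $\bar B_A=0$ for every $A$. All $z_{i,t}$, and hence $p_t$ and all reports, tend to zero. Prices are erased.

*Parts (a) and (b).* Take $R=\sqrt{(n-1)(n-2)/2}$, which lies in $(1,n-1)$ for $n\ge4$. Since

$$
\phi_n(R)=\frac{2R^2+2(n-2)R+(n-1)(n-2)}{n(n-1)},
$$

we have $R/\phi_n(R)=K_n>K$. Lemma 2 bounds every share by $R/(R+n-1)<1/2$. By Step 1 we may take $\mu_-=1/2$, $J_+=3/2$ and $\omega_-=3/4$. Condition (13) becomes $V<n$, which proves (b).

For any $V$, inequality (12) and $\bar S\le\varepsilon$ give $\bar w\le\varepsilon$. By (11),

$$
1-\bar B_A\ge\frac{\gamma_A}{2\varepsilon+\gamma_A}\longrightarrow\frac{e_A}{2\sum_{A'}e_{A'}b_{A'}^2+e_A}>0\qquad(\tau\to0).
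$$

Part (a) follows from (6).

*Part (c).* Since $\phi_n(1)=1$ and $\phi_n'(1)=2/(n-1)<1$, every $R$ slightly above $1$ has $\phi_n(R)<R$. Given such an $R$, take $\kappa_1$ small enough that Lemma 2 applies with spread $(1+\kappa_1)/(1-\kappa_1)$.

By that lemma and Step 1, for $t\ge T$ the quantities $\mu_{i,t}$, $J_{i,t}$ and $\omega_{i,t}$ lie in fixed intervals $[\mu_-,\mu_+]$, $[J_-,J_+]$ and $[\omega_-,\omega_+]$. Choosing $R-1$, then $\kappa_1$, then $\tau$ small makes the first two intervals arbitrarily close to $1-1/n$ and the third arbitrarily close to $1$. If $V<4n$, we can therefore arrange (13), and prices are erased.

If $V>4n$, arrange instead that $J_-V>4n\,\omega_+\mu_+$. Let $x$ attain the maximum in (4), and set

$$
w^*=4\tau\mu_+x,\qquad \beta_A^*=\frac{w^*}{w^*+\mu_+\gamma_A}\longrightarrow\frac{x}{x+e_A}\in(0,1).
$$

We claim that $\beta_{A,i,t}\ge\beta^*_A$ for all $A,i,t$. By (5), $\beta_{A,i,t}\ge(1-\gamma_A)^t$. Since $T\gamma_A\to0$, the claim holds for $t\le T$.

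Suppose it holds up to some $t\ge T$. Then $S_{t-1}\ge(1-o(1))\,w^*V/(4\mu_+)$. By (7), $\underline s:=\min_is_{i,t}\ge(1-o(1))J_-S_{t-1}$. As $w^*=o(1)$,

$$
w_{t+1}\ge\frac{\underline s}{\underline s+n\omega_+}\ge(1-o(1))\frac{J_-V}{4n\,\omega_+\mu_+}\,w^*\ge w^*.
$$

Now (5) gives $\beta_{A,i,t+1}\ge w^*+(1-w^*-\mu_+\gamma_A)\beta_A^*=\beta_A^*$, which proves the claim. It follows that $\operatorname{Cov}(p_t,v)\ge\sum_A\beta_A^*c_A^2b_A^2>0$ for all $t$.

*Part (d).* Take $Q>4\sigma_v^2$, $v=\sigma_vQ^{-1/2}\sum_kX_k$ and $e_k=2^{-k}$. For every $x>0$, summing two geometric series gives

$$
\sum_k\frac{4xe_k}{(x+e_k)^2}\le4\sum_k\min\Big\{\frac{e_k}{x},\frac{x}{e_k}\Big\}\le16.
$$

Thus $V\le16\sigma_v^2/Q<4$. ∎

#### Proposition 2

By enlarging $C$, we may assume $\varepsilon\le\varepsilon_0$ and $x\ge9\eta$, since the statement is otherwise empty. Lemma 1 gives $\mathcal E_t\le x$ for $t\le T$ and $M_T\le2\eta$.

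Let $t^*$ be the first $t\ge T$ at which $M_t>\kappa^8$ or $\|p_t-v\|>1$. By Lemma 3, $(M_{t\wedge t^*})_{t\ge T}$ is a nonnegative supermartingale, and

$$
\mathbb E\big[M_t\mathbf 1_{t<t^*}\big]\le2\eta(1-c\kappa^3)^{t-T}.
$$

The maximal inequality gives $\mathbb P(\sup_{t\ge T}M_{t\wedge t^*}>\kappa^8)\le2\eta\kappa^{-8}$.

Put $D=\sqrt{2\eta}+\sum_{T\le t<t^*}\|p_{t+1}-p_t\|$. Lemma 3 and Minkowski's inequality give

$$
(\mathbb ED^2)^{1/2}\le\sqrt{2\eta}+C\sqrt{2\eta}\sum_{j\ge0}(1-c\kappa^3)^{j/2}\le C'\sqrt\eta\,\kappa^{-3}.
$$

Hence $\mathbb P(D>\sqrt x/3)\le9C'^2\eta\kappa^{-6}/x$.

Outside these two exceptional events, $\|p_t-v\|\le D\le1/3$ and $M_t\le\kappa^8$ for all finite $t$ with $T\le t\le t^*$. Neither stopping condition can occur, so $t^*=\infty$. The price path then has finite length, and its limit is within $D$ of $v$. By (3), $\sqrt{\mathcal E_t}\le\sqrt\varepsilon+2D\le\sqrt x$ for all $t\ge T$.

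The two exceptional probabilities sum to at most a constant times $\kappa^{-8}\eta/x$, as required. ∎

#### Proposition 3

Consider a date with $\|p-v\|\le1$ and $\underline s=\min_is_i\le1$, and let $l$ be the favored platform. If $\underline s=0$, prices no longer move. Otherwise (1) gives $w'\le\underline s/(8n)$ and $\alpha_j'\le\underline s/(8ns_j)$ for $j\ne l$. By (3), $\|z_j-z_l\|\le2\sqrt{s_j}$ and $\|y-z_l\|\le3$. Therefore

$$
\sqrt{\underline s'}\le\|p'-z_l\|\le\frac{3+2(n-1)}{8n}\sqrt{\underline s}\le\tfrac12\sqrt{\underline s},\qquad \|p'-p\|\le\tfrac32\sqrt{\underline s}.
$$

Starting from Lemma 1 at time $T$, induction gives $\|p_t-v\|\le4\sqrt{2\eta}\le1$ for all $t\ge T$. By (3), $\sqrt{\mathcal E_t}\le\sqrt\varepsilon+8\sqrt{2\eta}\le13\sqrt\eta$. Lemma 1 covers the earlier dates. ∎

#### Proposition 4

Let $\varepsilon=\mathcal E_0$ and $D_t=\|m_t-v\|^2$. If $\varepsilon=0$, every platform posts $v$ forever, so assume $\varepsilon>0$. Least-squares fitting is now an orthogonal projection, so $s_{i,t}\le\varepsilon+D_t$.

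If some report is zero, then $D_{t+1}=0$. Otherwise, convexity and (1) give

$$
D_{t+1}\le\sum_i\alpha_{i,t+1}s_{i,t}=nw_{t+1}\le\Big(\frac1n+\frac1{\varepsilon+D_t}\Big)^{-1}.
$$

For $x=\sqrt{n\varepsilon}$,

$$
\frac1x-\frac1{x+\varepsilon}=\frac{\varepsilon}{x(x+\varepsilon)}\le\frac1n.
$$

So $D_t\le x$ implies $D_{t+1}\le x$. Since $D_0=0$, we conclude that $\mathcal E_t\le\varepsilon+\sqrt{n\varepsilon}$ for all $t$. ∎
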